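\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\tP}{\widetilde P}
\newcommand{\bP}{\bar P}
\newcommand{\sT}{\mathsf T}
\newcommand{\sR}{\mathsf R}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}

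\title{A Cube-Root Law for Sliding-Window Occupation Count Kernels\\
and the Cost of Rare States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary reversible Markov chain on $m$ states with eigenvalues
$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$ and gap $\gamma=1-\lambda_2$.
Sliding a window of length $n$ by one step induces a reversible kernel on
occupation counts, with relaxation time $\tau_n$. Xiang and Zhang showed that
the worst value of $\gamma\tau_n/n$ has order $m$, using chains whose
stationary masses tend to zero. We ask what happens without such rare states.
If all masses are at least $1/M$, we prove that the worst value has order
\[
 m^{1/3}+\min\{m,\log M\}.
\]
In particular, it has order $m^{1/3}$ for symmetric kernels. The upper bound
follows from an inequality valid for all reversible chains and all windows,
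\[
 \tau_n\le C\Bigl(n\,\tmix+\min\bigl\{n^2,\sqrt{n\sT}\bigr\}\Bigr),
 \qquad
 \sT=\sum_{i\ge2}\frac{\lambda_i^2}{(1-\lambda_i)^3},
\]
where $\tmix$ is the lazy mixing time and $C$ is universal. On every
$d$-regular expander, $\sup_n\tau_n/n$ has order $(m/d)^{1/3}$. On the torus
$\Z_N^D$, the quantity $\sup_n\gamma\tau_n/n$ is bounded for $D\le5$, has order
$(\log N)^{1/3}$ for $D=6$, and has order $N^{(D-6)/3}$ for $D\ge7$. The proofs
use a weighted P\'osa rotation, a Hardy inequality at the end of the window,
and test functions built from cut times.
\end{abstract}

\tableofcontents

\section{Introduction}

A Poincar\'e constant can only decrease when the observables are required to be
invariant under a symmetry. A basic example is a window of $n$ independent
letters, with energy measured by shifting the window one step. For general
observables the constant has order $n^2$. For observables that ignore the order
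of the letters it has order $n$; this is closely tied to the maximal
correlation of partial sums~\cite{DKS}. If the letters form a Markov chain,
their order can often be partly reconstructed from their counts, and the gain
depends on the chain.

Specifically, let $(X_t)_{t\in\Z}$ be a stationary chain with irreducible
reversible kernel $P$ and stationary law $\pi$ on a set $\Omega$ of $m\ge2$
states. Following Xiang and Zhang~\cite{XZ}, define the occupation counts and
the projected count kernel by
\[
 K_t=\sum_{j=0}^{n-1}e_{X_{t+j}},
 \qquad
 \tP_n(k,\ell)=\Pp(K_1=\ell\mid K_0=k),
\]
where $(e_x)$ is the standard basis of $\mathbb R^\Omega$. Write
$\tau_n=1/\Gap(\tP_n)$ and $\gamma=\Gap(P)$. The main theorem of~\cite{XZ} is
that
\begin{equation}
 \tau_n\le1080\,m\,\frac n\gamma,
 \label{eq:XZ}
\end{equation}
and that the order $m$ cannot be improved.

The examples showing this are singular: all stationary masses but one tend to
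zero. They do not tell us whether any loss occurs for random walk on a regular
graph, where all states are equally likely. We therefore ask how much of the
factor $m$ is caused by rare states, and which feature of the chain causes the
rest. We find two separate mechanisms. Rare states cost only the logarithm of
their inverse mass. A second mechanism, already present on expanders, costs
$m^{1/3}$.

\subsection{Notation and conventions}

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$ be the eigenvalues of $P$, with
eigenfunctions $\varphi_1=1,\varphi_2,\dots,\varphi_m$ orthonormal in
$L^2(\pi)$. All gaps are right gaps, so $\gamma=1-\lambda_2$, and periodic
chains are allowed. Put $\bP=(I+P)/2$ and $\bar\lambda_i=(1+\lambda_i)/2$. Let
$\tmix$ be the total-variation mixing time of $\bP$ at threshold $1/4$.

For a real function $F$ of the count, set
\[
 H_t=F(K_t),\qquad \cD_1(F)=\tfrac12\E(H_1-H_0)^2.
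\]
Then $\tau_n$ is the supremum of $\Var(H_0)/\cD_1(F)$ over nonconstant $F$. If
$K_0$ is deterministic we set $\tau_n=1$. We always take $n\ge2$.

The symbol $\|\cdot\|$ denotes the norm of $L^2(\Pp)$, and $X_{[s,t]}$ is the
word $(X_s,\dots,X_t)$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are
universal, except for dependence on any parameter shown as a subscript.

\subsection{Main results}

\begin{definition}[Comparison constant with a mass constraint]
Put $\sR(P)=\sup_{n\ge2}\tau_n/n$. For $M\ge m\ge2$, let
\[
 C_{m,M}=\sup\bigl\{\gamma\,\sR(P):\ |\Omega|=m,\ \min_x\pi_x\ge1/M\bigr\},
\]
where $P$ ranges over irreducible reversible kernels.
\end{definition}

The choice $M=m$ gives exactly the symmetric kernels. Letting $M\to\infty$
gives the constant $C_m^{\mathrm{opt}}$ of~\cite{XZ}.

\begin{theorem}[Optimal order under a mass constraint]
\label{thm:constant}
For all $M\ge m\ge2$,
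\[
 C_{m,M}\asymp m^{1/3}+\min\{m,\log M\}.
\]
\end{theorem}

Thus the optimal constant for symmetric kernels has order $m^{1/3}$, and a loss
of order $m$ requires a state of exponentially small mass. The upper bound is
a consequence of an estimate for each individual chain, in terms of the
\emph{triangle sum}
\[
 \sT=\sum_{i=2}^m\frac{\lambda_i^2}{(1-\lambda_i)^3}.
\]

\begin{theorem}[Triangle bound]
\label{thm:upper}
For every irreducible reversible kernel and every $n\ge2$,
\begin{equation}
 \tau_n\lesssim n\,\tmix+\min\bigl\{n^2,\sqrt{n\sT}\bigr\}.
 \label{eq:upper}
\end{equation}
Consequently, $\sR(P)\lesssim\tmix+\sT^{1/3}$.
\end{theorem}

Since $\tmix\lesssim m/\gamma$ and $\sT\le m/\gamma^3$, this contains
\eqref{eq:XZ} up to the numerical constant. The next result shows that both
terms in the minimum occur.

\begin{theorem}[Regular graphs]
\label{thm:graphs}
Let $P$ be simple random walk on a connected $d$-regular graph with $m\ge3$
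vertices, and let $A\ge1$. Suppose that either
\begin{enumerate}
\item[(i)] $\gamma\ge1/A$, or
\item[(ii)] the graph is vertex-transitive and $\sT\le Am/d$.
\end{enumerate}
Then, for every $n\ge2$,
\begin{equation}
 \frac n\gamma+\min\bigl\{n^2,\sqrt{nm/d}\bigr\}
 \lesssim_A\tau_n\lesssim_A
 n\,\tmix+\min\bigl\{n^2,\sqrt{nm/d}\bigr\}.
 \label{eq:graphs}
\end{equation}
In case \textup{(i)}, we have $\sR(P)\asymp_A(m/d)^{1/3}$, and
\[
 \tau_n\asymp_A\min\bigl\{n^2,\sqrt{nm/d}\bigr\}
 \qquad\text{for }n\le\frac{m/d}{\log^2(2m/d)}.
\]
\end{theorem}

On a large expander, $\tau_n/n$ therefore first grows like $n$ and then decays
like $n^{-1/2}$. On tori, $\sT^{1/3}$ gives the order of $\sR(P)$ in every
dimension, including a logarithmic correction in dimension six.

\begin{theorem}[Tori and the critical dimension]
\label{thm:tori}
For simple random walk on $\Z_N^D$ with $N\ge3$,
\[
 \gamma\,\sR(P)\asymp_D
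 \begin{cases}
 1,&D\le5,\\
 (\log N)^{1/3},&D=6,\\
 N^{(D-6)/3},&D\ge7.
 \end{cases}
\]
If $D\ne6$, then $\tau_n\asymp_D nN^2+\min\{n^2,\sqrt{nN^D}\}$ for every
$n\ge2$.
\end{theorem}

\subsection{Proof sketch of Theorems~\ref{thm:upper} and~\ref{thm:graphs}}

The following heuristic explains the exponents; the proofs do not rely on it.
On a bounded-degree expander, the count of a short window reveals a thin tube.
The count chain lengthens this tube at one end and shortens it at the other,
so it needs about $n^2$ steps to renew it. About once every $m/n$ steps,
however, an end touches the middle of the tube and can reconnect there. Between
two such contacts only $L=\sqrt{m/n}$ sites are renewed. When $L<n$, renewal
takes time $(n/L)L^2=\sqrt{nm}$. The two regimes meet at $n=m^{1/3}$.

For the upper bound, we split $H_0$ into martingale increments over blocks of
length of order $L\gtrsim\tmix$. A block near an end of the window contributes
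$O(L^2)\cD_1(F)$ to the variance. Reversing an initial segment of the window
brings any block near an end and preserves the count. It does not preserve the
path law, but it does preserve that law multiplied by the weight of one extra
edge. We show that removing the weight costs $O(\sT/L)\cD_1(F)$ for all blocks
together. This gives
\[
 \tau_n\lesssim nL+\sT/L,
\]
and we optimize in $L$.

For the lower bound, we use times at which the past and future of the walk are
joined by a single edge. These cut times can be read from the count. They let
us taper the indicator of the visited set over about $L$ steps at each end. The
resulting vector has total variance of order $nL^2$. Its energy is $O(L)$ as
long as $nL^2\lesssim m/d$.

\subsection{Related work}

The closest earlier result is~\eqref{eq:XZ}. As described in~\cite{XZ}, it was
preceded by kernel-dependent bounds of Xiang, Xin and Zhang for strictly
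positive $P$. The idea of moving part of the path to an end of the window
without changing the count comes from~\cite{XZ}, as does the use of Hardy-type
inequalities in this problem. There the parts are excursions from an anchor
state, which brings hitting times into the bound. Here an end may attach
anywhere along the path, and no given state has to be hit. We use two
elementary estimates from~\cite{XZ}, restated in Section~\ref{sec:prelim}.

Our rearrangement is P\'osa's rotation~\cite{Posa}, known in polymer simulation
as the backbite move~\cite{Mansfield}. The motion of the ordered window is the
slithering-snake dynamics, whose $n^2$ time scale is discussed by
Sokal~\cite{Sokal}. The first step of our cut-time estimate adapts the
classical last-intersection argument for random walks; see
Lawler~\cite{Lawler}.

Other spectral sums have known interpretations. The sum
$\sum_{i\ge2}(1-\lambda_i)^{-1}$ is the mean hitting time of a random
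target~\cite{AF}. For lazy transitive reversible chains, Peres, Sauerwald,
Sousi and Stauffer~\cite{PSSS} showed that
$(\sum_{i\ge2}(1-\lambda_i)^{-2})^{1/2}$ is comparable to the intersection time
of two trajectories. The cubic sum $\sT$ is a random-walk version of the
triangle diagram of Aizenman and Newman~\cite{AN}. Six is also the critical
dimension for the branching capacity of a random walk range~\cite{Schapira}.
This agrees with the heuristic above, since an end that repeatedly retracts and
regrows traces out a branching random walk.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} contains standard estimates and the endpoint Hardy
inequality. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, and
Section~\ref{sec:cuts} constructs the cut-time test functions.
Section~\ref{sec:examples} deduces the remaining theorems, except for the lower
bound in dimension six, which is proved in Appendix~\ref{app:six}.

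\section{Basic estimates and an endpoint Hardy inequality}
\label{sec:prelim}

\subsection{Short windows and linear statistics}

Lemmas~3.1 and~3.2 of~\cite{XZ} give
\begin{equation}
 \tau_n\le4\max\{n^2,n/\gamma\}.
 \label{eq:short}
\end{equation}
Testing with a linear statistic~\cite[Lemma~8.2]{XZ} gives, for each eigenvalue
$\lambda\in(-1,1)$,
\begin{equation}
 \tau_n\ge\frac1{1-\lambda^n}\sum_{s,t=0}^{n-1}\lambda^{|s-t|}.
 \label{eq:linear}
\end{equation}
The double sum is at least $n(1-\lambda^n)/(1-\lambda)$ if $\lambda\ge0$, and at
least $n(1+\lambda)/(1-\lambda)$ if $\lambda<0$. For $m\ge3$, the inequality
$\operatorname{tr}P\ge0$ forces $\lambda_2\ge-1/2$. Hence
\begin{equation}
 \tau_n\ge\frac n{4\gamma}\ge\frac n8\qquad(m\ge3).
 \label{eq:trivial}
\end{equation}

\subsection{Mixing times}

Let $T_S$ be the hitting time of a set $S$. Peres and
Sousi~\cite[Theorem~1.1]{PS}, and independently Oliveira~\cite{Oliveira},
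showed that $\tmix\asymp\max\{\E_xT_S:x\in\Omega,\ \pi(S)\ge1/4\}$. By the
random target identity,
$\pi(S)\E_xT_S\le\sum_y\pi_y\E_xT_y=\sum_{i\ge2}(1-\lambda_i)^{-1}$. Together
with the usual spectral bound on mixing~\cite[Chapter~12]{LPW}, this yields
\begin{equation}
 \tmix\lesssim\gamma^{-1}\min\bigl\{m,\log(1/\min_x\pi_x)\bigr\}.
 \label{eq:tmix}
\end{equation}

Let $\bar d(t)$ be the largest total-variation distance between two rows of
$\bP^t$. Then $\bar d(k\tmix)\le2^{-k}$, and reversibility gives
$\bP^{2t}(x,y)\ge(1-\bar d(t))^2\pi_y$; see~\cite{LPW}
and~\cite[Lemma~4.2]{PS}. Taking $k=6$, we find that every integer
$L\ge12\tmix$ satisfies
\begin{equation}
 \bP^L(x,y)\ge\tfrac{16}{17}\pi_y\quad(x,y\in\Omega),
 \qquad \gamma^{-1}\le L.
 \label{eq:sep}
\end{equation}
The second inequality follows from the first, which implies
$1-L\gamma/2\le\bar\lambda_2^L\le1/17$.

\subsection{The Hardy inequality}

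\begin{lemma}[Endpoint Hardy inequality]
\label{lem:hardy}
Let $(\Xi_k)_{k\ge0}$ be a stationary Markov chain on a measurable space, with
natural filtration $(\cG_k)$. Let $U_k=u(\Xi_k)$ be square integrable. If
$G\in L^2$ is $\cG_k$-measurable and $\E[G\mid\cG_0]=0$, then
\[
 |\E[U_kG]|\le2\|U_1-U_0\|
 \Bigl(\sum_{r=0}^{k-1}(2r+1)\bigl\|\E[G\mid\cG_{k-r}]\bigr\|^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $j\ge1$, let $\Pi_j=\E[\,\cdot\mid\cG_j]-\E[\,\cdot\mid\cG_{j-1}]$. For
$i\ge0$, the variable $\Pi_j(U_{j+i}-U_{j+i-1})$ is a function of
$(\Xi_{j-1},\Xi_j)$, and this function does not depend on $j$. Call its norm
$a_i$. Taking $j=k-i$ and using orthogonality gives
$\sum_{i<k}a_i^2\le\|U_1-U_0\|^2$.

Since $\Pi_{k-r}U_{k-r-1}=0$, telescoping gives
$\|\Pi_{k-r}U_k\|\le a_0+\dots+a_r$. By the classical discrete Hardy
inequality,
\[
 \sum_{r=0}^{k-1}\frac{\|\Pi_{k-r}U_k\|^2}{(r+1)^2}\le4\|U_1-U_0\|^2.
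\]
On the other hand, $(r+1)^2=\sum_{i\le r}(2i+1)$, so
\[
 \sum_{r=0}^{k-1}(r+1)^2\|\Pi_{k-r}G\|^2
 =\sum_{i=0}^{k-1}(2i+1)\bigl\|\E[G\mid\cG_{k-i}]\bigr\|^2.
\]
Now apply Cauchy--Schwarz to
$\E[U_kG]=\sum_{r<k}\E[(\Pi_{k-r}U_k)(\Pi_{k-r}G)]$.
\end{proof}

\section{Weighted rotations and the triangle bound}
\label{sec:upper}

Fix an integer $L\ge12\tmix$ and a count function $F$ with $\E H_0=0$. Put
$\delta=\|H_1-H_0\|$, so that $\delta^2=2\cD_1(F)$ and
\begin{equation}
 \|H_t-H_{t'}\|\le|t-t'|\,\delta.
 \label{eq:telescope}
\end{equation}
We use the symmetric densities
\[
 p(x,y)=P(x,y)/\pi_y,\qquad s(x,y)=\bP^L(x,y)/\pi_y.
\]

\subsection{The rotation identity}

Let $\sigma_k$ and $\sigma'_k$ count the heads in the first $k$ tosses of two
fair coins, independent of each other and of $X$. For $b\ge0$, set
\[
 W=\frac1{s(X_0,X_{-\sigma_L})},\qquad
 W'_b=\frac1{s(X_b,X_{b+\sigma'_L})}.
\]
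Both weights are at most $17/16$ by~\eqref{eq:sep}. Given $(X_t)_{t\ge0}$, the
weight $W$ has mean one, and tilting by it gives $X_{-\sigma_L}$ exactly the
law $\pi$. The same holds for $W'_b$ and $X_{b+\sigma'_L}$, given
$(X_t)_{t\le b}$.

Let $\mathcal I=\{2L,\dots,3L-1\}$. For a function $\phi$ on $\Omega^{b+1}$,
identified with the random variable $\phi(X_{[0,b]})$, define
\begin{equation}
 \Lambda_b(\phi)=\frac1{L^2}\sum_{k,k'\in\mathcal I}
 \E\Bigl[H_{-\sigma_k}\,\phi\,W\,W'_b\;
 p\bigl(X_{-\sigma_k},X_{b+\sigma'_{k'}+1}\bigr)\Bigr].
 \label{eq:Lambda}
\end{equation}
Write $\phi^*(x_0,\dots,x_b)=\phi(x_b,\dots,x_0)$.

\begin{lemma}[Weighted P\'osa rotation]
\label{lem:rotation}
If $b+6L\le n$, then $\Lambda_b(\phi)=\Lambda_b(\phi^*)$.
\end{lemma}

\begin{proof}
Fix $k,k'$ and both coin sequences, and put $\alpha=\sigma_k$ and
$\beta=\sigma'_{k'}$. Since $b+\beta+1\le n-1-\alpha$, the expectation over $X$
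is a sum over all words $x=(x_{-\alpha},\dots,x_{n-1-\alpha})\in\Omega^n$. The
probability of $x$, multiplied by the last factor in~\eqref{eq:Lambda}, is
\begin{equation}
 p(x_{-\alpha},x_{b+\beta+1})\prod_t\pi_{x_t}\prod_tp(x_t,x_{t+1}).
 \label{eq:weight}
\end{equation}
Reverse the segment $(x_{-\alpha},\dots,x_{b+\beta})$ and relabel time, setting
\[
 x'_t=\begin{cases}
 x_{b-t},&-\beta\le t\le b+\alpha,\\
 x_{t+\beta-\alpha},&b+\alpha<t\le n-1-\beta.
 \end{cases}
\]
At the same time, exchange $(\sigma,k)$ with $(\sigma',k')$. This is an
involution, and it preserves the count and the law of the coins. It preserves
\eqref{eq:weight}, because $p$ is symmetric and the two factors
$p(x_{-\alpha},x_{b+\beta+1})$ and $p(x_{b+\beta},x_{b+\beta+1})$ trade places.
Finally, it exchanges $W$ with $W'_b$ and replaces $\phi$ by $\phi^*$.
\end{proof}

\subsection{Removing the weight}

Assume $n\ge6L$. Put $B=3L$ and $J=\lfloor n/B\rfloor-2$, and let $\cF_j$ be
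generated by $X_{[0,jB]}$. Lemma~\ref{lem:rotation} applies to $b=jB$ for all
$j\le J$.

\begin{lemma}[Simultaneous removal of the weights]
\label{lem:unweight}
For $1\le j\le J$, let $\phi_j$ be any $\cF_j$-measurable variable, and put
$\Phi^2=\sum_j\|\phi_j\|^2$. Then
\[
 \Bigl|\sum_{j=1}^J\bigl(\Lambda_{jB}(\phi_j)-\E[H_0\phi_j]\bigr)\Bigr|
 \le\Bigl(2\delta\sqrt{nB}+20\delta\sqrt{\sT/L}+\tfrac14\|H_0\|\Bigr)\Phi.
\]
\end{lemma}

\begin{proof}
\emph{Decomposition.} Let $\Xi_k=(X_{t-\sigma_k})_{t\ge0}$. At each step this
sequence either stays fixed or acquires a new first letter. By reversibility it
is a stationary Markov chain, and its first letter $Y_k=X_{-\sigma_k}$ moves
according to $\bP$. Let $(\cG_k)$ be its filtration and put
$U_k=H_{-\sigma_k}$. Then $\cG_0$ is generated by $(X_t)_{t\ge0}$, and
$\|U_1-U_0\|\le\delta$.

Let $\E'$ average over $\sigma'$ only. Define
\[
 w_j=\E'W'_{jB},\qquad
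 \nu_j(x)=\E'\Bigl[\frac{W'_{jB}}L\sum_{k'\in\mathcal I}
 \bigl\{p(x,X_{jB+\sigma'_{k'}+1})-1\bigr\}\Bigr].
\]
Both are $\cF_{j+1}$-measurable, and $\pi(\nu_j)=0$. The variable
$Z=\sum_j\phi_jw_j$ and the random function $f=\sum_j\phi_j\nu_j$ are
$\cG_0$-measurable, and
\begin{equation}
 \sum_j\Lambda_{jB}(\phi_j)
 =\frac1L\sum_{k\in\mathcal I}
 \Bigl(\E[U_kWZ]+\E[U_kWf(Y_k)]\Bigr).
 \label{eq:split}
\end{equation}
We estimate the two terms for a fixed $k\in\mathcal I$.

\smallskip\noindent\emph{The constant mode.}
Since $\E[W\mid\cG_0]=1$,
\[
 \E[U_kWZ]-\sum_j\E[H_0\phi_j]
 =\E[(U_k-U_0)WZ]+\E\Bigl[H_0\sum_j\phi_j(w_j-1)\Bigr].
\]
The first term on the right is at most
$B\delta(17/16)^2\sqrt J\,\Phi\le2\delta\sqrt{nB}\,\Phi$ in absolute value.
Next, $\E[w_j\mid\cF_j]=1$ and $0\le w_j\le17/16$, so
$\E[(w_j-1)^2\mid\cF_j]\le1/16$. The variables $\phi_j(w_j-1)$ are martingale
differences, and their sum has norm at most $\Phi/4$. Thus
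\begin{equation}
 \Bigl|\E[U_kWZ]-\sum_j\E[H_0\phi_j]\Bigr|
 \le\bigl(2\delta\sqrt{nB}+\tfrac14\|H_0\|\bigr)\Phi.
 \label{eq:constant-mode}
\end{equation}

\smallskip\noindent\emph{The spectrum of $f$.}
Given $\cF_j$, and after tilting by $W'_{jB}$, the sequence
$(X_{jB+\sigma'_{k'}+1})_{k'\ge L}$ is a stationary $\bP$-chain. In particular,
$\E[\nu_j\mid\cF_j]=0$. For $i\ge2$,
\[
 \ip{\nu_j}{\varphi_i}_\pi
 =\lambda_i\,\E'\Bigl[\frac{W'_{jB}}L
 \sum_{k'\in\mathcal I}\varphi_i(X_{jB+\sigma'_{k'}+1})\Bigr].
\]
An average of $L$ consecutive values of $\varphi_i$ along a stationary
$\bP$-chain has second moment at most
$(1+\bar\lambda_i)/(L(1-\bar\lambda_i))\le4/(L(1-\lambda_i))$. Jensen's
inequality and $(W'_{jB})^2\le\frac{17}{16}W'_{jB}$ therefore give
\[
 \E\bigl[\ip{\nu_j}{\varphi_i}_\pi^2\mid\cF_j\bigr]
 \le\frac{5\lambda_i^2}{L(1-\lambda_i)}.
\]
The variables $\phi_j\ip{\nu_j}{\varphi_i}_\pi$ are again martingale
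differences. Hence
\begin{equation}
 \E\ip f{\varphi_i}_\pi^2\le\frac{5\lambda_i^2\,\Phi^2}{L(1-\lambda_i)}
 \quad(i\ge2),\qquad \pi(f)=0.
 \label{eq:spectrum}
\end{equation}

\smallskip\noindent\emph{The nonconstant modes.}
Let $G=Wf(Y_k)$. Given $\cG_0$, and after tilting by $W$, each $Y_\ell$ with
$\ell\ge L$ has law $\pi$. So $\E[G\mid\cG_0]=\pi(f)=0$, and for
$0\le u\le k-L$,
\[
 \bigl\|\E[G\mid\cG_{k-u}]\bigr\|^2
 =\bigl\|W\,(\bP^uf)(Y_{k-u})\bigr\|^2
 \le\frac{17}{16}\sum_{i\ge2}\bar\lambda_i^{2u}\,\E\ip f{\varphi_i}_\pi^2.
\]
For any $0\le r<k$, the integer $u=\lfloor r/2\rfloor$ is at most $k-L$, because
$k\ge2L$. Also $\|\E[G\mid\cG_{k-r}]\|\le\|\E[G\mid\cG_{k-u}]\|$, and
\[
 \sum_{r\ge0}(2r+1)\bar\lambda_i^{2\lfloor r/2\rfloor}
 =\frac{4(1+\bar\lambda_i^2)}{(1-\bar\lambda_i^2)^2}
 \le\frac{16}{(1-\lambda_i)^2}.
\]
With~\eqref{eq:spectrum}, this gives
\[
 \sum_{r<k}(2r+1)\bigl\|\E[G\mid\cG_{k-r}]\bigr\|^2\le85\,\Phi^2\,\sT/L.
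\]
Lemma~\ref{lem:hardy} now yields $|\E[U_kG]|\le20\delta\sqrt{\sT/L}\,\Phi$.
Insert this and~\eqref{eq:constant-mode} into~\eqref{eq:split}.
\end{proof}

\subsection{Proof of the triangle bound}

\begin{proposition}[Two-scale Poincar\'e inequality]
\label{prop:twoscale}
For every $n\ge2$ and every integer $L\ge12\tmix$,
\[
 \tau_n\lesssim nL+\sT/L.
\]
\end{proposition}

\begin{proof}
For $n<6L$ this follows from~\eqref{eq:short} and~\eqref{eq:sep}. Otherwise put
$h_j=\E[H_0\mid\cF_j]$ and $\phi_j=h_j-h_{j-1}$ for $1\le j\le J$. Then
\[
 \Phi^2=\sum_j\|\phi_j\|^2=\sum_j\E[H_0\phi_j]=\|h_J-h_0\|^2.
\]

By reversibility, $\|\phi_j^*\|=\|\phi_j\|$, and the identity
$\E[\phi_j\mid\cF_{j-1}]=0$ becomes $\E[\phi_j^*\mid X_{[B,jB]}]=0$. By the
Markov property, $\phi_j^*$ is orthogonal to every function of
$(X_t)_{t\ge B}$, and in particular to $H_B$. Therefore
\[
 \sum_j\E[H_0\phi_j^*]=\sum_j\E[(H_0-H_B)\phi_j^*]
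 \le B\delta\sqrt J\,\Phi\le\delta\sqrt{nB}\,\Phi.
\]
Apply Lemma~\ref{lem:unweight} to both $(\phi_j)$ and $(\phi_j^*)$, and connect
the two estimates by Lemma~\ref{lem:rotation}. We obtain
\begin{equation}
 \Phi\le5\delta\sqrt{nB}+40\delta\sqrt{\sT/L}+\tfrac12\|H_0\|.
 \label{eq:Phi}
\end{equation}

Two boundary terms remain. First, $h_0=h(X_0)$ with $\pi(h)=0$, and
$\E[H_1-H_0\mid X_0]=(Ph-h)(X_0)$. Hence $\|h_0\|\le\delta/\gamma\le B\delta$.
Second, $h_J$ is the orthogonal projection of $H_0$ onto the functions of
$(X_t)_{t\le JB}$. One such function is $H_{JB-n+1}$, so~\eqref{eq:telescope}
gives $\|H_0-h_J\|\le3B\delta$.

Thus $\|H_0\|\le\Phi+4B\delta$. Using~\eqref{eq:Phi} and $B\le n$, we conclude
that
\[
 \|H_0\|\le\bigl(18\sqrt{nB}+80\sqrt{\sT/L}\bigr)\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The choice $L=\max\{12\tmix,\lceil\sqrt{\sT/n}\,\rceil\}$ gives
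$\tau_n\lesssim n\tmix+\sqrt{n\sT}$. By~\eqref{eq:short} and~\eqref{eq:sep}, we
also have $\tau_n\lesssim n\tmix+n^2$. This proves~\eqref{eq:upper}. The bound
on $\sR(P)$ follows from $\min\{n,\sqrt{\sT/n}\}\le\sT^{1/3}$.
\end{proof}

\section{A cut-time obstruction}
\label{sec:cuts}

In this section $P$ is simple random walk on a connected $d$-regular graph with
$m\ge3$ vertices. Write $x\sim y$ for adjacency, and put
\[
 \kappa_\ell=d\max_{x,y}P^\ell(x,y).
\]
Thus $\Pp_x(X_\ell\sim y)\le\kappa_\ell$ for all $x,y$, and
$P^\ell(x,y)\le\kappa_\ell P(x,y)$ whenever $x\sim y$.

\begin{proposition}[Contact criterion]
\label{prop:contact}
Let $A\ge1$ and $1\le L\le n$. If
\begin{equation}
 \sum_{\ell=1}^n\min\{\ell,L\}^2\kappa_\ell\le A,
 \label{eq:contact}
\end{equation}
then $\tau_n\gtrsim_A nL$.
\end{proposition}

We assume~\eqref{eq:contact} for the rest of the section. For $1\le b\le L$, it
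implies
\begin{equation}
 \sum_{\ell\le b}\ell\kappa_\ell\le A,\qquad
 \sum_{b<\ell\le n}\kappa_\ell\le A/b^2.
 \label{eq:tails}
\end{equation}

\subsection{Reading cuts from the count}

A \emph{contact} of a finite walk $(x_t)$ is a pair $s<t$ with $x_s\sim x_t$.
Its \emph{range} is $t-s$, and it \emph{straddles} $c$ if $s<c\le t$. We call
$c$ a \emph{cut} if $(c-1,c)$ is the one and only contact straddling $c$. The
words $(x_t)_{t<c}$ and $(x_t)_{t\ge c}$ are then called \emph{pieces} of the
walk.

\begin{lemma}[Pieces are determined by the count]
\label{lem:visible}
For a walk with at least four letters, the two pieces at a cut have no common
vertex. The collection of count vectors of all pieces is determined by the
count vector of the walk.
\end{lemma}

\begin{proof}
Let $c$ be a cut, and suppose that $x_s=x_t$ with $s<c\le t$. By symmetry,
assume that the first piece has at least two letters. Any time $s'=s\pm1$ in
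that piece gives a straddling contact $(s',t)$, which must be $(c-1,c)$. So
$t=c$, and $s=c-2$ is the initial time. The second piece then has at least two
letters, and $(s,c+1)$ is another straddling contact. This contradiction proves
the first claim.

It follows that $\{x_{c-1},x_c\}$ is a bridge of the subgraph induced by the
visited vertices. Both its endpoints are visited exactly once, since a second
visit would give another straddling contact. Conversely, a bridge of this
subgraph whose endpoints have count one is crossed exactly once, and the
crossing time is a cut. The counts of the pieces are the restrictions of the
total count to the two sides of such bridges.
\end{proof}

\subsection{Existence of cuts}

Put $b_0=\lceil8A\rceil$. Fix an integer $j\ge2$, depending only on $A$, with
$3j(1-\frac1{2A})^{j-1}\le\frac12$. Call $b$ \emph{admissible} if
$b=b_0(3j)^k$ for some $k\ge0$ and $b\le L/(48A)$.

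\begin{lemma}[Cuts at every admissible scale]
\label{lem:cuts}
For admissible $b$,
\[
 \Pp\bigl(X_{[0,n]}\text{ has no cut in }(2b,3b]\bigm|X_{[0,b]}\bigr)
 \lesssim_A1/b.
\]
\end{lemma}

\begin{proof}
Let
\[
 q(b)=\max_x\Pp_x\bigl(X_{[0,3b-1]}\text{ has no cut in }(b,2b]\bigr).
\]
We first show that $q(b)\le1-\frac1{2A}$. Among the contacts of $X_{[0,4b-1]}$
straddling $2b$, choose one of maximal range, say $(s,t)$. At most $\ell$ pairs
of range $\ell$ straddle $2b$. By~\eqref{eq:tails}, we therefore have
$t-s\le b$ with probability at least $1-4A/b\ge1/2$.

On this event, delete the letters strictly between times $s$ and $t$, and keep
the first $3b$ letters of the resulting walk. By maximality, this walk has a
cut at $s+1\in(b,2b]$. For fixed $(s,t)$, the probability that the deletion
produces a given walk $\omega$ is at most
\[
 \frac{P^{t-s}(\omega_s,\omega_{s+1})}{P(\omega_s,\omega_{s+1})}\,
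 \Pp_x(X_{[0,3b-1]}=\omega)
 \le\kappa_{t-s}\,\Pp_x(X_{[0,3b-1]}=\omega).
\]
Summing over $\omega$ and $(s,t)$, and using~\eqref{eq:tails}, gives
\[
 \tfrac12\le A\,\Pp_x\bigl(X_{[0,3b-1]}\text{ has a cut in }(b,2b]\bigr),
\]
as required.

Next suppose that $b'=3jb$ is also admissible. Divide the times $[b',2b')$ into
$j$ blocks of length $3b$. By the Markov property, the probability that no block
has a cut in its middle third is at most $q(b)^j$. Such a cut is also a cut of
$X_{[0,3b'-1]}$, unless that walk has a contact of range greater than $b$. Hence
$q(b')\le q(b)^j+3b'A/b^2$. Our choice of $j$ gives
\[
 b'q(b')\le\tfrac12\,b\,q(b)+27j^2A.
\]
By induction, $q(b)\lesssim_A1/b$ at all admissible scales.

Finally, condition on $X_{[0,b]}$. The block $X_{[b,4b-1]}$ has a cut
$c\in(2b,3b]$ with probability at least $1-q(b)$. A contact $(s,t)$ of
$X_{[0,n]}$ that straddles $c$ and is not contained in this block satisfies
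$s<3b$ and $t-\max\{s,b\}>b$. By the Markov property at time $\max\{s,b\}$
and~\eqref{eq:tails}, such a contact exists with conditional probability at most
$3A/b$.
\end{proof}

\subsection{The tapered trace}

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
If no scale is admissible, then $L\lesssim_A1$ and~\eqref{eq:trivial} suffices.
Otherwise let $b$ be the largest admissible scale, so that $b\asymp_AL$ and
$n\ge48Ab$.

For a vertex $v$ visited by a walk, let $\operatorname{dep}(v)$ be the least
number of letters in a piece containing $v$, or $\infty$ if there is no such
piece. Set
\[
 \Psi_v=\min\{b,(\operatorname{dep}(v)-3b)_+\},
\]
and set $\Psi_v=0$ for unvisited $v$. By Lemma~\ref{lem:visible}, each $\Psi_v$
is a function of the count.

\smallskip\noindent\emph{Energy.}
Compare the walks $X_{[0,n]}$ and $X_{[1,n]}$. Only vertices among the first
$4b$ or last $4b$ letters of $X_{[0,n]}$ can have different values of $\Psi_v$.
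So at most $8b$ coordinates change, each by at most $b$.

Let $\rho$ be the largest $t\le n$ with $X_0\sim X_t$, and suppose $\rho\le b$.
The two walks have the same cuts $c>\rho$, and the corresponding pieces differ
by at most one letter. At a cut $c\le\rho$ of either walk, the second piece has
more than $4b$ letters and does not affect $\Psi$. Thus $\Psi_v$ changes by at
most one unless $v\in\{X_0,\dots,X_{\rho-1}\}$. For these vertices, $\Psi_v$
vanishes for both walks if $X_{[0,n]}$ has a cut in $(2b,3b]$.

Let $\mathcal N$ be the event that there is no such cut. By~\eqref{eq:tails} and
Lemma~\ref{lem:cuts},
\begin{align*}
 \sum_v\E\bigl(\Psi_v(X_{[0,n]})-\Psi_v(X_{[1,n]})\bigr)^2
 &\le8b+8b^3\,\Pp(\rho>b)
 +b^2\sum_{\ell\le b}\ell\,\Pp(X_0\sim X_\ell,\ \mathcal N)\\
 &\lesssim_Ab.
\end{align*}
Time reversal gives the same bound for $X_{[0,n]}$ and $X_{[0,n-1]}$. Hence
$\sum_v\cD_1(\Psi_v)\lesssim_Ab$.

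\smallskip\noindent\emph{Variance.}
We have $\E\sum_vK_{0,v}^2\le n(1+2\sum_{\ell\le n}\kappa_\ell)\le3An$. By
Cauchy--Schwarz, the window visits at least $n/(3A)$ vertices on average. All
but at most $8b\le n/(6A)$ of them have $\Psi_v=b$. Therefore
$\sum_v\E\Psi_v^2\ge nb^2/(6A)$.

Since $\kappa_\ell\ge1/m$, the second bound in~\eqref{eq:tails} gives
$n/m\le2A/b^2\le1/2$. Thus $\Pp(\Psi_v\ne0)\le1/2$, and Cauchy--Schwarz gives
$\Var(\Psi_v)\ge\frac12\E\Psi_v^2$. We conclude that
\[
 \tau_n\ge\frac{\sum_v\Var(\Psi_v)}{\sum_v\cD_1(\Psi_v)}
 \gtrsim_Anb\gtrsim_AnL.\qedhere
\]
\end{proof}

\section{Sharpness on graphs and the optimal constant}
\label{sec:examples}

\subsection{Expanders and transitive graphs}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
For each $x$ we have $\sum_i\lambda_i^2\varphi_i(x)^2=mP^2(x,x)=m/d$, and hence
$\sum_i\lambda_i^2=m/d$. So $\sT\le A^3m/d$ in both cases, and
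Theorem~\ref{thm:upper} gives the upper bound in~\eqref{eq:graphs}.

For the lower bound we check~\eqref{eq:contact}. The sequence $\kappa_\ell$ is
nonincreasing, $\kappa_1=1$, and the largest entry of $P^{2k}$ lies on its
diagonal. Since $P^{2k-1}(x,x)\ge0$,
\[
 mP^{2k}(x,x)\le\sum_i|\lambda_i|^{2k-1}\varphi_i(x)^2
 \le2\sum_{\lambda_i>0}\lambda_i^{2k-1}\varphi_i(x)^2.
\]
For $\ell\ge4$, taking $k=\lfloor\ell/2\rfloor$ gives
\[
 \kappa_\ell\le\frac{2d}m+\varepsilon_\ell,\qquad
 \varepsilon_\ell=\frac{2d}m\max_x
 \sum_{i\ge2,\ \lambda_i>0}\lambda_i^{\ell-2}\varphi_i(x)^2.
\]
In case (i), $\varepsilon_\ell\le2(1-1/A)^{\ell-4}$. In case (ii), the inner sum
does not depend on $x$, so we may replace $\varphi_i(x)^2$ by its mean $1$. Now
$\sum_{\ell\ge4}\ell^2\lambda^{\ell-4}\le16(1-\lambda)^{-3}$ for
$0\le\lambda<1$. In either case it follows that
$\sum_{\ell\ge4}\ell^2\varepsilon_\ell\le32A^3$, and so
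\[
 \sum_{\ell=1}^n\min\{\ell,L\}^2\kappa_\ell\le14+32A^3+2nL^2d/m.
\]
Take $L=\min\{n,\sqrt{m/(dn)}\}$. Proposition~\ref{prop:contact} gives
$\tau_n\gtrsim_AnL$ if $L\ge1$. The bound~\eqref{eq:trivial} covers the case
$L<1$ and also supplies the term $n/\gamma$. This proves~\eqref{eq:graphs}.

The lazy walk makes a genuine step within three steps with probability $7/8$,
and $P(x,\cdot)$ has density of $L^2(\pi)$-norm $\sqrt{m/d}$. The
total-variation distance at time $t+3$ is therefore at most
$\frac18+\bar\lambda_2^t\sqrt{m/d}$. In case (i) this gives
$\tmix\lesssim_A\log(2m/d)$. The last two assertions now follow
from~\eqref{eq:graphs} and~\eqref{eq:short}; for the lower bound on $\sR(P)$,
take $n=\lceil(m/d)^{1/3}\rceil$.
\end{proof}

The hypercube $\{0,1\}^d$ is an example of case (ii). Its eigenvalues are
$1-2k/d$, with multiplicities $\binom dk$. Those with $k\ge d/4$ contribute at
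most $8\cdot2^d/d$ to $\sT$, and the others at most $d^32^de^{-d/8}$. Since
$\tmix$ is polynomial in $d$, we obtain $\sR(P)\asymp(2^d/d)^{1/3}$.

\begin{proof}[Proof of Theorem~\ref{thm:tori}]
On the torus, $\tmix\asymp_D\gamma^{-1}\asymp_DN^2$~\cite{LPW}. The eigenvalues
are indexed by $k\in\Z^D\cap(-N/2,N/2]^D$, with $1-\lambda_k\asymp_D|k|^2/N^2$.
Hence
\[
 \sT\lesssim_DN^6\sum_{k\ne0}|k|^{-6}\lesssim_D
 \begin{cases}
 N^6,&D\le5,\\ N^6\log N,&D=6,\\ N^D,&D\ge7.
 \end{cases}
\]
For $D\le5$, Theorem~\ref{thm:upper} and~\eqref{eq:trivial} give
$\tau_n\asymp_DnN^2$. This is the stated formula, because
$\min\{n^2,\sqrt{nN^D}\}\le nN^{D/3}$. For $D\ge7$, apply
Theorem~\ref{thm:graphs}(ii). For $D=6$, the upper bound is
Theorem~\ref{thm:upper}. The lower bound is Proposition~\ref{prop:six} for large
$N$, and~\eqref{eq:trivial} for bounded $N$.
\end{proof}

\subsection{A rare-state obstruction with explicit masses}

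The construction in~\cite{XZ} takes iterated limits and does not control the
smallest mass. The following biased walk is a quantitative substitute, based on
the same idea of a long excursion through increasingly rare states.

\begin{lemma}[Biased path]
\label{lem:biased}
Consider the walk on $\{0,\dots,2k\}$ that steps up with probability $1/4$ and
down with probability $3/4$, holding instead of leaving the interval. Its gap is
at least $1-\sqrt3/2$, and $\tau_{9k}\gtrsim k^2$ for all large $k$.
\end{lemma}

\begin{proof}
Here $\pi_x\propto3^{-x}$, and all nontrivial eigenvalues have modulus at most
$\theta=\sqrt3/2$. Consequently,
\begin{equation}
 \Pp_x(X_t\in S)\le\pi(S)+\theta^t\sqrt{\pi(S)/\pi_x}.
 \label{eq:biased-heat}
\end{equation}
Put $n=9k$, $v=2k$ and $U=\{k+1,\dots,2k\}$. By~\eqref{eq:biased-heat}, within
$n$ steps the walk from $k$ makes $O(1)$ visits to $U$ on average. Likewise the
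walk from $v$ makes $O(1)$ visits to $v$.

Starting from $v$, the hitting time $T_k$ is a sum of $k$ independent passage
times. The passage from $x$ to $x-1$ has mean $2(1-3^{x-2k-1})$. Its second
moment is bounded, by comparison with the walk on $\Z$. Thus
$\E_v(T_k-2k)^2\lesssim k$. Let $\Theta_r$ count the visits to $U$ at times in
$[0,r)$. For $3k\le r\le n$ we have $\min\{T_k,3k\}\le\Theta_r\le T_k+Y$, where
$Y$ counts the visits to $U$ in the $n$ steps after $T_k$. Since
$\E Y^2\le n\E Y\lesssim k$,
\begin{equation}
 \E_v(\Theta_r-2k)^2\lesssim k\qquad(3k\le r\le n).
 \label{eq:descent}
\end{equation}

Take $F(K)=\one_{\{K_v\ge1\}}(\sum_{x\in U}K_x-3k)_+$. Then
\[
 (H_1-H_0)^2\le\one_{\{K_{0,v}\ge1\}}
 +\one_{\{X_0=v\}}H_0^2+\one_{\{X_n=v\}}H_1^2.
\]
By~\eqref{eq:descent} and reversal, $\cD_1(F)\lesssim k\pi_v$.

Let $Z$ count the visits to $v$ during $[3k,6k)$, so that
$\E Z^2\lesssim k\pi_v$. Given a visit at such a time, apply~\eqref{eq:descent}
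in both time directions. For large $k$, it shows that $H_0\ge k/2$ with
conditional probability at least $1/2$. Hence $\E[ZH_0]\gtrsim k^2\pi_v$, and
Cauchy--Schwarz gives $\E H_0^2\gtrsim k^3\pi_v$. Finally,
$\Pp(H_0\ne0)\le n\pi_v\le1/2$, so $\Var(H_0)\gtrsim k^3\pi_v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

The upper bound follows from Theorem~\ref{thm:upper}, from~\eqref{eq:tmix}, and
from $\sT\le m/\gamma^3$.

Independent uniform letters give $C_{m,M}\ge1$ by~\eqref{eq:linear}. For every
large $m$, Friedman's theorem~\cite{Friedman} provides a $4$-regular graph on
$m$ vertices with $\gamma\ge1/10$. Theorem~\ref{thm:graphs} then gives
$C_{m,M}\ge C_{m,m}\gtrsim m^{1/3}$. This finishes the proof if $M<2m$ or if
$\min\{m,\log M\}$ is bounded.

In the remaining case, let $k$ be the largest integer with $2k<m$ and
$2\cdot9^k\le M$. Then $k$ is large and $k\asymp\min\{m,\log M\}$. In the chain
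of Lemma~\ref{lem:biased}, replace the state $0$ by $m-2k$ copies, and send each
transition into $0$ to a uniformly chosen copy. The new kernel is reversible on
$m$ states, and its additional eigenvalues are zero. Its smallest mass is at
least $\frac23\min\{9^{-k},1/m\}\ge1/M$. Merging the copies recovers the
original chain, so each original test function keeps its variance and energy.
Hence $C_{m,M}\gtrsim k$.\qed

\section{Conclusion}

The linear loss in~\eqref{eq:XZ} needs exponentially rare states. If the
smallest mass is at least $\exp(-m^{1/3})$, the worst loss has order $m^{1/3}$,
and every bounded-degree regular expander attains it. For an individual chain
the loss is controlled by the mixing time and the triangle sum. The resulting
bound on $\sR(P)$ has the correct order on expanders, hypercubes and tori of
every fixed dimension.

We do not claim that~\eqref{eq:upper} is sharp for every chain and window. When
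its first term dominates, the two sides of~\eqref{eq:graphs} can differ by the
factor $\gamma\tmix$, which is logarithmic on bounded-degree expanders. In
dimension six we have determined the supremum over $n$, but not $\tau_n$ for
each $n$. We have not optimized the numerical constants.

\appendix
\section{The six-dimensional torus}
\label{app:six}

\begin{proposition}[Logarithmic correction]
\label{prop:six}
For simple random walk on $\Z_N^6$, with $N$ large and
$n=\lceil N^2(\log N)^{1/3}\rceil$, one has $\tau_n\gtrsim n^2$.
\end{proposition}

The test function is a function of the radius of gyration of the lifted walk.
We switch it off gradually as the walk comes close to wrapping around the torus.

\subsection{The test function}

Let $m=N^6$ and $\Gamma=N\Z^6\setminus\{0\}$. Let $\hat X$ be the lift of $X$ to
$\Z^6$, translated so that $\hat X_0=0$. Summing the standard Gaussian bound
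$\Pp(\hat X_t=x)\lesssim t^{-3}e^{-c|x|^2/t}$, valid for $t\ge1$
(see~\cite{LL}), gives
\begin{equation}
 \sum_{t\ge0}\Pp(\hat X_t=x)\lesssim(1+|x|)^{-4},\qquad
 \sup_{t\ge0}\ \sup_{|x|\le N/2}\Pp(\hat X_t\in x+\Gamma)\lesssim\frac1m.
 \label{eq:gauss}
\end{equation}

Say that a window \emph{wraps} if $\dist(\hat X_t-\hat X_s,\Gamma)\le1$ for two
of its times $s,t$. In that case the subgraph induced by the visited vertices
contains a closed walk whose lift is not closed. If the window does not wrap,
then $X_t\mapsto\hat X_t$ is a well-defined map on this subgraph that preserves
adjacency, so every closed walk in it has a closed lift. Wrapping is therefore
determined by the count. In its absence, the count also determines the
occupation measure of $\hat X$ up to translation.

Put $g(y)=(1+\dist(y,\Gamma))^{-4}\one_{\{\dist(y,\Gamma)\le\sqrt N\}}$. For a
window with $n$ or $n+1$ letters, define
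\[
 Q=n^{-3}\sum_{s<t}|\hat X_t-\hat X_s|^2,\qquad
 V=\sum_{s<t}g(\hat X_t-\hat X_s),
\]
where $s,t$ range over the window, and set
\[
 F=\one_{\{\text{no wrap}\}}\,e^{-Q}\Bigl(1-\frac V{a\log N}\Bigr)_+.
\]
Here $a>0$ is the constant of the next lemma. By the preceding paragraph, $F$ is
a function of the count.

\begin{lemma}[Interaction of two walks]
\label{lem:interaction}
Let $S,S'$ be independent simple random walks from the origin of $\Z^6$, and let
$h$ be the largest integer with $2^{h+1}+1\le\sqrt N$. Put
\[
 V_*=\sum_{u,u'=1}^{2^h}(2+|S_u|+|S'_{u'}|)^{-4}.
\]
There is a universal $a>0$ such that $\Pp(V_*<a\log N)\lesssim1/\log N$ for
large $N$.
\end{lemma}

\begin{proof}
For $1\le i\le h$, let
\[
 \zeta_i=2^{-i/2}\Bigl(\max_{2^{i-1}\le u\le2^i}|S_u-S_{2^{i-1}}|
 +\max_{2^{i-1}\le u\le2^i}|S'_u-S'_{2^{i-1}}|\Bigr).
\]
These variables are independent, with bounded second moments by Doob's
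inequality. Put $\xi_i=2^{-i/2}(4+\sum_{j\le i}2^{j/2}\zeta_j)$. Keep only the
terms of $V_*$ in which $u,u'$ lie in the same interval $(2^{i-1},2^i]$.
Jensen's inequality gives
\[
 V_*\ge\frac14\sum_{i=1}^h\xi_i^{-4}
 \ge\frac h4\Bigl(\frac1h\sum_{i=1}^h\xi_i\Bigr)^{-4}.
\]
Now $\sum_i\xi_i\lesssim1+\sum_i\zeta_i$. By Chebyshev's inequality this is
$O(h)$ with probability $1-O(1/h)$, and $h\asymp\log N$.
\end{proof}

\subsection{Variance and energy}

\begin{proof}[Proof of Proposition~\ref{prop:six}]
We have $\sum_{|x|\le\sqrt N}(1+|x|)^{-4}\lesssim N$, so~\eqref{eq:gauss} gives
$\E V\lesssim n^2N/m\to0$. Wrapping forces $V\ge1/16$. Hence $F-e^{-Q}\to0$ in
probability. By Donsker's theorem, $Q$ converges in law to a nonconstant
variable. It follows that $\Var(H_0)\gtrsim1$.

By time reversal, it remains to show that
$\E(F(X_{[0,n]})-F(X_{[1,n]}))^2\lesssim n^{-2}$. Let $\mathcal B$ be the event
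that $X_{[0,n]}$ wraps, while $X_{[1,n]}$ does not wrap and has $V<a\log N$.
Then
\begin{equation}
 |F(X_{[0,n]})-F(X_{[1,n]})|
 \le n^{-3}\sum_{t=1}^n|\hat X_t|^2
 +\frac1{a\log N}\sum_{t=1}^ng(\hat X_t)+\one_{\mathcal B}.
 \label{eq:six-energy}
\end{equation}
The first term has second moment $O(n^{-2})$.

For the second term, let $y\in x_0+\Gamma$ with $|x_0|\le\sqrt N$.
By~\eqref{eq:gauss},
\[
 \sum_{u=0}^n\E g(y+\hat X_u)
 \lesssim\sum_{|x|\le\sqrt N}(1+|x|)^{-4}
 \Bigl\{(1+|x-x_0|)^{-4}+\frac nm\Bigr\}
 \lesssim(1+|x_0|)^{-2}.
\]
The Markov property and~\eqref{eq:gauss} now give
\[
 \E\Bigl(\sum_{t=1}^ng(\hat X_t)\Bigr)^2
 \lesssim\frac nm\sum_{|x_0|\le\sqrt N}(1+|x_0|)^{-6}
 \lesssim\frac{n\log N}m.
\]

On $\mathcal B$, there is a time $t$ with $N-1\le t\le n$ and
$\dist(\hat X_t,\Gamma)\le1$. Fix $t$ in this range, and put $S_u=\hat X_u$ and
$S'_u=\hat X_{t-u}-\hat X_t$ for $u\le2^h$. These are independent simple random
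walks. If $\dist(\hat X_t,\Gamma)\le1$, then
\[
 \dist(\hat X_{t-u'}-\hat X_u,\Gamma)\le1+|S_u|+|S'_{u'}|\le\sqrt N,
\]
so the window $X_{[1,n]}$ has $V\ge V_*$. Given $S$ and $S'$, apply
\eqref{eq:gauss} to the remaining $t-2^{h+1}$ increments. It shows that
$\dist(\hat X_t,\Gamma)\le1$ has conditional probability $O(1/m)$. Summing over
$t$ and using Lemma~\ref{lem:interaction}, we obtain
$\Pp(\mathcal B)\lesssim n/(m\log N)$.

The right side of~\eqref{eq:six-energy} therefore has second moment
$O(n^{-2}+n/(m\log N))$. This is $O(n^{-2})$, because $n^3\asymp m\log N$.
\end{proof}

\end{document}
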